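\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pen}{\operatorname{pen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Local Complexity, Metric Entropy, and Optimal Risk of Deep Nets Using Path Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two ReLU networks can be compared by the total variation distance between their path weights. We show that the networks within distance $\Delta$ of a reference network with $m$ edges have Gaussian and Rademacher averages of order at most $\Delta\sqrt{\log(2d+m)/n}$, for $d$ inputs and $n$ observations. Neither the depth nor the size of the reference weights enters, and the order is best possible. The method gives risk bounds faster than $1/\sqrt n$, which join parameter counting and norm control in one oracle inequality, valid for every design. In particular, in high dimension, networks of unrestricted depth and width whose path weights lie in an $\ell_q$ ball, $0<q\le1$, have minimax risk of order $((\log d)/n)^{1-q/2}$, the rate of sparse linear regression. A single estimator attains this rate for all $q$.
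\end{abstract}

\section{Introduction}

Consider fitting a regression function by ReLU networks, with no limit on depth or width. We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f^*(X_i)+\varepsilon_i$. The inputs have an unknown distribution $P$ on $[-1,1]^d$, the errors are Normal$(0,\sigma^2)$ and independent of the inputs, and $|f^*|\le B$. We choose the unit of measurement so that $\sigma+B=1$. An estimator is judged by its risk $E\|\hat f-f^*\|^2$, in the norm of $L_2(P)$.

Risk bounds for this task are of two kinds. The first kind counts parameters. A net with $m$ nonzero weights is estimated with risk $m/n$, up to logarithms and factors of depth \cite{Barron1994,SH,OhnKim}. This yields nearly minimax rates for smooth and compositional targets, but says nothing once $m$ exceeds $n$. The second kind uses a norm of the weights \cite{Neyshabur,BFT,Golowich,Sellke,NN}. Barron and Klusowski \cite{BK} use the total variation $V=\sum_pw_p$, where $w_p$ is the product of the absolute weights along the path $p$. They represent the normalized path weights as a Markov chain and obtain the risk $V\sqrt{(L+\log d)/n}$ at depth $L$. Such bounds allow any width, but they decay no faster than $1/\sqrt n$, however concentrated the weights may be.

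For linear models the two kinds have been joined. One counts the large coefficients and sums the small ones, and this gives the exact rates on $\ell_q$ balls \cite{DJ,RWY,RT,WPGY}. The reason it works is that two linear functions with close coefficients differ by a function of small norm. Nets lack this property. The functions $(x_1+\Delta)_+$ and $(x_1)_+$ differ by one path of weight $\Delta$, yet their difference has slope $1$, so every net that represents it has variation at least $1$.

The natural distance between nets $w$ and $w^0$ is $V(w,w^0)=\sum_p|w_p-w^0_p|$. Gonon, Brisebarre, Riccietti and Gribonval \cite{Gonon} show that it bounds the uniform distance between the two functions. One can therefore replace a net by a simpler one at distance $\Delta$, in the manner of compression arguments \cite{Arora}. The price is an error $\Delta$ that does not shrink with $n$. Other bounds relative to a reference net involve products of layer norms and the depth \cite{BFT}, low-rank structure and the widths \cite{Suzuki}, or a single hidden layer \cite{LeiXie}. Magen and Shamir \cite{MagenShamir} show that moving the reference away from zero can change the sample complexity drastically.

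Here we show that the distance $V(w,w^0)$ controls complexity as it would if the net were linear in its path weights. About any reference net with $m$ edges, the ball of radius $\Delta$ has Gaussian and Rademacher averages of order at most
\[
\Delta\sqrt{\log(2d+m)/n}.
\]
The reference may have any depth and arbitrarily large weights, and the nets in the ball may have any number of further units. The Markov property is essential. For unrestricted changes of the path weights, the bound would need $\sqrt m$ in place of $\sqrt{\log m}$.

The statistical consequence is an oracle inequality with leading constant one. With $\lambda=\sqrt{\log(2d)/n}$, one of its forms is
\begin{equation}\label{eq:intro}
E\|\hat f-f^*\|^2\le\inf_w\Big\{\|f_w-f^*\|^2+C\lambda^2\Big(1+\sum_p\log(1+w_p/\lambda)\Big)\Big\},
\end{equation}
where the infimum is over all nets. Thus light paths are summed and heavy paths are, in effect, counted. Another form counts edges, and a third accepts any code for a reference net.

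On an $\ell_q$ ball of path weights, \eqref{eq:intro} gives the rate $((\log d)/n)^{1-q/2}$, which we show is minimax in high dimension. For comparison, norm bounds give the exponent $1/2$, and pruning followed by counting gives $(2-2q)/(2-q)$. Both are too small for every $0<q<1$. At $q=2/3$ both give $n^{-1/2}$, while the true rate is $n^{-2/3}$. Our estimator minimizes a criterion over all nets, and we make no claim about computing it.

Section \ref{sec:deep} represents the nets near a reference as perturbations of one fixed tree. Section \ref{sec:complexity} bounds their complexity. Section \ref{sec:entropy} gives the metric entropy bounds. Section \ref{sec:risk} proves the oracle inequality and the matching lower bounds. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

\section{Deep Nets and the Distance Between Them}\label{sec:deep}

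The nodes are the $d$ inputs, an unlimited stock of labelled hidden units, and an output. The last input is locked at $1$ to supply offsets. An edge $e=(v,u,\varsigma_e)$ \emph{of} the node $v$ feeds the value of $u$ into $v$ with the sign $\varsigma_e$. Here $v$ is hidden or the output, and $u$ is hidden or an input. As in \cite{BK}, signs are kept apart from weights. A \emph{net} $w$ is an assignment of weights $w_e\ge0$ such that the edges of positive weight form a finite acyclic graph. Input $j$ has the value $z_j=x_j$, and a hidden unit $v$ has the value
\[
z_v=\Big(\sum_{e=(v,u,\varsigma_e)}\varsigma_ew_ez_u\Big)_+ .
\]
The same sum at the output, without the positive part, is the function $f_w$. Layered nets and nets with skip connections are included.

A \emph{stem} $\pi$ is a sequence of edges, possibly empty, leading inward from the output. It is a \emph{path} if it ends at an input. Put $w_\pi=\prod_{e\in\pi}w_e$, and define
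\[
V(w)=\sum_pw_p,\qquad V(w,w^0)=\sum_p|w_p-w^0_p|,
\]
with sums over all paths. The two nets need not have the same graph. We delete edges that lie on no path of positive weight, as this changes neither $f_w$ nor the path weights.

Let $\calK=\{f_w:V(w)\le1\}$, with no restriction on depth. Its members are bounded by $1$. It is closed under taking positive parts, and it is symmetric and convex, since nets can be placed side by side.

Let $W(\pi)$ be the total weight of the paths that begin with $\pi$. Let the \emph{flows} $F_e$ and $F_v$ be the total weights of the paths through $e$ and through $v$. The Markov representation of \cite{BK} says that, for a stem $\pi$ ending at a node $v$ with $F_v>0$ and an edge $e$ of $v$,
\begin{equation}\label{eq:markov}
W(\pi e)=W(\pi)\,a_e,\qquad a_e=F_e/F_v .
\end{equation}
Indeed, if $V_v$ is the variation of the subnetwork below $v$, then $W(\pi)=w_\pi V_v$ and $F_e/F_v=w_eV_u/V_v$. The $a_e$ sum to $1$ over the edges of $v$.

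We shall compute nets on trees. Take a finite rooted tree with a sign on each edge, and a function $g_\pi$ at each node $\pi$, called its \emph{insertion}. The tree computes
\begin{equation}\label{eq:tree}
y_\pi=\phi_\pi\Big(g_\pi+\sum_{\pi'\text{ child of }\pi}\pm\, y_{\pi'}\Big),
\end{equation}
where $\phi_\pi$ is the identity at the root and the leaves, and the positive part elsewhere. Its output is the value at the root. Nodes other than leaves are called internal.

For a net $w$ and a stem $\pi$ ending at $v$, put $y_\pi=w_\pi z_v$, with $y_\pi=f_w$ for the empty stem. Then $y_\pi\in W(\pi)\calK$. By positive homogeneity these functions satisfy \eqref{eq:tree} on the tree of stems with $W(\pi)>0$. The insertion is $w_px_j$ at a path $p$ ending at input $j$, and zero at internal nodes. We call this the tree of $w$.

Now fix a reference net $w^0$ with $m$ edges, whose quantities carry the superscript $0$. Let $V^0=V(w^0)>\Delta>0$, and let $V(w,w^0)\le\Delta$. We follow the two Markov chains inward until their likelihood ratio exceeds $2$. Call a stem $\pi$ \emph{open} if it is not a path, $W^0(\pi)>0$, and $W\le2W^0$ on $\pi$ and all its initial segments. The empty stem is open. Call $\pi e$ an \emph{exit} if $\pi$ is open and $\pi e$ is not.

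At an exit that is a path, $y-y^0$ is $W-W^0$ times a coordinate. At any other exit $W\ge2W^0$, so that $W+W^0\le3(W-W^0)$. In both cases $y-y^0\in3|W-W^0|\calK$. For open $\pi$ put
\[
g_\pi=\sum_{e:\,\pi e\text{ exit}}\varsigma_e(y_{\pi e}-y^0_{\pi e}),\qquad
t_\pi=\sum_{e:\,\pi e\text{ exit}}|W(\pi e)-W^0(\pi e)|,
\]
and put $g_\pi=0$ and $t_\pi=0$ at the other internal nodes of the tree of $w^0$. Then $g_\pi\in3t_\pi\calK$. No exit extends another, so $\sum_\pi t_\pi\le\Delta$. With these insertions, the tree of $w^0$ still computes $y^0_\pi$ at stems that are not open. By induction toward the root it computes $y_\pi$ at open stems. Its output is therefore $f_w$.

This tree may have exponentially many nodes, so we also need to limit where the insertions can be large. Let $v$ be the output or a hidden unit of $w^0$. If $F_v=0$, define $a_e=a^0_e$ for the edges of $v$, which keeps $W(\pi e)=W(\pi)a_e$ and $F_e=F_va_e$ true. A path of either net uses at most one edge of $v$, so
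\[
F^0_v\sum_{e\text{ of }v}|a_e-a^0_e|\le|F^0_v-F_v|+\sum_{e\text{ of }v}|F_e-F^0_e|\le2\Delta .
\]
In particular $|a_e/a^0_e-1|\le2\Delta/F^0_e$ for each edge of the reference net. Along an open stem, the ratio $W/W^0$ starts within $\Delta/V^0$ of $1$, stays at most $2$, and is multiplied by $a_e/a^0_e$ at each edge. Hence
\[
\Big|\frac{W(\pi)}{W^0(\pi)}-1\Big|\le\frac{\Delta}{V^0}+\sum_{e\in\pi}\frac{4\Delta}{F^0_e}.
\]
If $\pi$ ends at $v$, then \eqref{eq:markov} gives $t_\pi\le|W(\pi)-W^0(\pi)|+2\Delta W^0(\pi)/F^0_v$. The flow $F^0_v$ is $V^0$ if $\pi$ is empty, and otherwise is at least the flow on the last edge of $\pi$. Thus
\[
t_\pi\le\bar t_\pi:=6\Delta\,W^0(\pi)\Big(\frac1{V^0}+\sum_{e\in\pi}\frac1{F^0_e}\Big).
\]
This envelope does not depend on $w$. Each path of $w^0$ has at most $m$ proper initial segments. So, summing over internal nodes, $\sum_\pi W^0(\pi)\le mV^0$ and $\sum_{\pi\ni e}W^0(\pi)\le mF^0_e$. We have established the following representation.

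\begin{theorem}\label{thm:rep}
Let $w^0$ have $m$ edges and let $0<\Delta<V(w^0)$. There are numbers $\bar t_\pi$ at the internal nodes of its tree, with sum at most $6m(m+1)\Delta$, for which the following holds. Whenever $V(w,w^0)\le\Delta$, the function $f_w$ is computed by that tree, with its leaves unchanged and with internal insertions $g_\pi\in3t_\pi\calK$, where $0\le t_\pi\le\bar t_\pi$ and $\sum_\pi t_\pi\le\Delta$.
\end{theorem}

\section{Complexities Near a Reference Network}\label{sec:complexity}

For points $X_1,\ldots,X_n$ and independent standard normal $\xi_i$, put
\[
Z(f)=\frac1{\sqrt n}\sum_{i=1}^n\xi_if(X_i),\qquad
\gamma(\calF)=\sup_{n,\,X_1,\ldots,X_n}E\sup_{f\in\calF}Z(f).
\]
The Gaussian average $E\sup_f\frac1n\sum_i\xi_if(X_i)$ is thus at most $\gamma(\calF)/\sqrt n$. By Jensen's inequality, the Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one.

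A finite supremum of terms $Z(g)-c$ with $|g|\le1$ is a $1$-Lipschitz function of $\xi$. It therefore has variance at most $1$, and exceeds its mean by $r$ with probability at most $\exp(-r^2/2)$ \cite[Theorems 3.20 and 5.6]{BLM}.

We use the contraction principle \cite{LT} in the form that carries a cost along with each vector, as in \cite{MeirZhang}.

\begin{lemma}[Contraction with costs]\label{lmm:contract}
Let $\zeta_i$ be independent, integrable and symmetric, and let $\phi_i$ be $1$-Lipschitz. For any nonempty set of pairs $(a,c)$ in $\mathbb R^n\times\mathbb R$,
\[
E\sup\Big\{\sum_i\zeta_i\phi_i(a_i)-c\Big\}\le E\sup\Big\{\sum_i\zeta_ia_i-c\Big\}.
\]
\end{lemma}

\begin{proof}
Remove one $\phi_i$ at a time. Condition on $|\zeta_i|$ and the other variables, and absorb the other terms into $c$. Twice the average over the sign of $\zeta_i$ is the supremum over two pairs of $|\zeta_i|(\phi_i(a_i)-\phi_i(a_i'))-c-c'$. Bound the difference by $|a_i-a_i'|$. The absolute value can then be dropped, since the two pairs may be exchanged.
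\end{proof}

\begin{corollary}[Contraction on a tree]\label{cor:tree}
Fix a signed tree. At each node $\pi$, let the insertion and a cost, $(g_\pi,c_\pi)$, range over a set $\calA_\pi$. If $y$ is the output, then
\[
E\sup\Big\{Z(y)-\sum_\pi c_\pi\Big\}\le\sum_\pi E\sup_{(g,c)\in\calA_\pi}\{Z(g)-c\}.
\]
\end{corollary}

\begin{proof}
Prove the statement for each subtree, starting from the leaves. At a node $\pi$, remove $\phi_\pi$ by Lemma \ref{lmm:contract} and split the supremum among $g_\pi$ and the children. The signs do not matter, because $-Z$ has the distribution of $Z$.
\end{proof}

A node with a fixed insertion and zero cost contributes nothing to this sum. For the other nodes we need the complexity of $\calK$. The argument of \cite{Golowich,BK} pays for a choice of sign at every layer, and so does not cover unrestricted depth. To avoid that choice, we rewrite nets so that every layer subtracts the same small fraction.

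\begin{lemma}\label{lmm:ball}
$\gamma(\calK)\le6\sqrt{2\log(2d+1)}+14$.
\end{lemma}

\begin{proof}
We use pairs $(g,c)$ consisting of a function $0\le g\le1$ and a cost $c\ge1$. Let $\calG_0$ be the convex hull of the $2d+1$ functions $0$ and $(\pm x_j)_+$, all with cost $1$. Define the increasing sets
\[
\calG_{L+1}=\conv\big\{\big((g-tg')_+,\;c+tc'\big):(g,c),(g',c')\in\calG_L,\ t\ge0\big\},
\]
and let $\calG$ be their union. Every net has a representation
\begin{equation}\label{eq:split}
f_w=sg-s'g',\qquad s,s'\ge0,\quad(g,c),(g',c')\in\calG,\quad sc+s'c'\le2V(w).
\end{equation}
Indeed, this holds for $x_j=(x_j)_+-(-x_j)_+$, and it passes to signed sums by convexity. It passes to positive parts because $(sg-s'g')_+$ is $s(g-(s'/s)g')_+$ if $s>0$, and is zero otherwise.

Fix an integer $J\ge1$. Put $\calH_0=\calG_0$ and
\[
\calH'_{k+1}=\conv\big\{\big((g-g'/J)_+,\;c+c'/J\big):(g,c),(g',c')\in\calH_k\big\}.
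\]
For $k\ge1$, let $\calH_k=\conv(\calH'_k\cup\calG_0)$ if $J$ divides $k$, and $\calH_k=\calH'_k$ otherwise. Put $\kappa_L=2.8(1+1/J)^L$. We claim that if $(g,c)\in\calG_L$, then for all large $k$ the function $g$ occurs in $\calH_k$ with cost at most $\kappa_Lc$.

For $L=0$, start at the last multiple of $J$ and repeatedly subtract the zero function. After $r<J$ steps, both $g$ and zero have cost $(1+1/J)^r\le\kappa_0$. For the inductive step it suffices to treat $(g-tg')_+$ with $t>0$. Put $j=\lceil tJ\rceil$ and $\alpha=tJ/j\le1$. By convexity, $\alpha g'$ occurs in $\calH_k$ for all large $k$, with cost at most $\alpha\kappa_Lc'+(1-\alpha)\kappa_0$. Start from $g$ in $\calH_{k-j}$ and subtract $\alpha g'/J$ in each of $j$ steps. Since $(u_+-u')_+=(u-u')_+$ for $u'\ge0$, the result is $(g-tg')_+$. Its cost is at most $\kappa_L(c+tc')+\kappa_0/J\le\kappa_{L+1}(c+tc')$. This proves the claim.

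Let $\beta=\sqrt{2\log(2d+1)}+2$. For a set $\calH$ of pairs, write $\mu(\calH)=E\sup_\calH\{Z(g)-\beta c\}$. Then $\mu(\calG_0)\le-2$, and Lemma \ref{lmm:contract} gives
\[
\mu(\calH'_{k+1})\le(1+1/J)\,\mu(\calH_k).
\]
If $J$ divides $k$ and $\mu(\calH_k)\le-1$, it follows that $\mu(\calH'_{k+J})\le-2$. The expected maximum of two variables of variance at most $1$ exceeds the larger mean by at most $1$. Hence $\mu(\calH_{k+J})\le-1$. So $\mu(\calH_k)\le-1$ at every multiple of $J$.

A finite subset of $\calG$ lies in some $\calG_L$, and $\kappa_L\le3$ when $J$ is large. By the claim and monotone convergence, $\rho(\xi)=\sup_\calG\{Z(g)-3\beta c\}$ has negative mean. Its variance is at most $1$, so $E\rho_+\le1/2$. Since $c\ge1$, we have $Z(g)\le c(3\beta+\rho_+)$ on $\calG$. Now \eqref{eq:split} gives
\[
\sup_\calK Z\le2\big(3\beta+\rho_+(\xi)+\rho_+(-\xi)\big),
\]
which has expectation at most $6\beta+2$.
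\end{proof}

\begin{theorem}[Local complexity]\label{thm:local}
For every net $w^0$ with at most $m$ edges and every $\Delta>0$,
\[
\gamma\big(\{f_w:V(w,w^0)\le\Delta\}\big)\le C\Delta\sqrt{\log(2d+m)} .
\]
For each $d\ge2$, $m$ and $\Delta$, some such $w^0$ has complexity at least $\Delta\sqrt{\log(2d+m)}/C$.
\end{theorem}

\begin{proof}
If $V(w^0)\le\Delta$, the class lies in $2\Delta\calK$ and Lemma \ref{lmm:ball} applies. Otherwise use Theorem \ref{thm:rep}. For $\beta>0$, apply Corollary \ref{cor:tree} with
\[
\calA_\pi=\{(g,3\beta t):0\le t\le\bar t_\pi,\ g\in3t\calK\}
\]
at the internal nodes. Each net in the ball has total cost at most $3\beta\Delta$. With $H=\sup_\calK Z$ we get
\[
E\sup_wZ(f_w)\le3\beta\Delta+3\sum_\pi\bar t_\pi\,E(H-\beta)_+ .
\]
Take $\beta=\gamma(\calK)+r$, where $r=\sqrt{2\log(6m(m+1))}\ge1$. Then
\[
E(H-\beta)_+\le\int_r^\infty\exp(-u^2/2)\,du\le\frac1{6m(m+1)} .
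\]
So the complexity is at most $3\Delta(\gamma(\calK)+r+1)$, which proves the upper bound.

Every such ball contains the functions $f_{w^0}\pm\Delta x_j$. A design with orthonormal coordinates gives the lower bound $\Delta\sqrt{\log(2d)}/C$.

Next take $k$ design points with distinct first coordinates. For each subset $A$ of them, give $w^0$ a unit that feeds only the output, with weight $1$. Let the argument of this unit equal $\Delta$ on $A$ and $-\Delta$ at the other design points. Piecewise linear interpolation does this with at most $Ck2^k$ edges in all. Raising the offset of that unit by $\Delta$ changes one path weight by $\Delta$, and adds $\Delta1_A$ to the output on the design. The complexity is then at least $\Delta\sqrt{k/(2\pi)}$, and for large $m$ we can take $k$ of order $\log m$.
\end{proof}

\begin{remark}
The theorem fails if the leaf weights in the tree of $w^0$ may be changed freely, without the Markov property. Take $k$ design points as above and $k$ layers of two units. Each unit sums the preceding layer, and the first layer is fed by the locked input. In layer $i$, one of the two units also subtracts a tall hat function that vanishes at all design points but the $i$th. This net has $m\le Ck$ edges. By adding $\Delta$ to a single leaf of its tree we can add any $\Delta1_A$ to the output, so the complexity is at least of order $\Delta\sqrt m$.
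\end{remark}

\begin{remark}
If closeness is measured by relative entropy, even the logarithm disappears. The nets with $V(w)=V(w^0)=V$ and $\sum_p(w_p/V)\log(w_p/w^0_p)\le D$ have $\gamma\le V\sqrt{2D}$. To see this, apply Corollary \ref{cor:tree} to the tree of $w^0$. Give the insertion $ux_j$ at the leaf $p$, for $u\ge0$, the cost $\beta^{-1}u(\log(u/w^0_p)+\beta^2/2-1)$. The supremum at that leaf is $\beta^{-1}w^0_p\exp(\beta Z(x_j)-\beta^2/2)$, which has mean at most $w^0_p/\beta$. Hence $\gamma\le V(D/\beta+\beta/2)$ for every $\beta>0$. For linear mixtures, a bound of this type is in \cite{MeirZhang}.
\end{remark}

\section{Metric Entropy}\label{sec:entropy}

Let $N(\epsilon,\calF)$ be the largest number of members of $\calF$ whose mutual $L_2(P)$ distances exceed $\epsilon$. For every $P$,
\begin{equation}\label{eq:sudakov}
\log N(\epsilon,\calF)\le C\gamma(\calF)^2/\epsilon^2 .
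\end{equation}
This is Sudakov's inequality \cite[Theorem 3.18]{LT}, applied to a sample so large that a given finite packing stays separated on it. Theorem \ref{thm:local} now improves any cover of a family of nets in the path variation distance.

\begin{corollary}
Suppose a family of nets is covered by $M$ balls of radius $\Delta$ in path variation distance, whose centers have at most $m$ edges. Then its class of functions $\calF$ satisfies
\[
\log N(\epsilon,\calF)\le\log M+C\Delta^2\log(2d+m)/\epsilon^2 .
\]
\end{corollary}

Thus a constant multiple of the description length $k=\log M$ buys the accuracy $\Delta\sqrt{\log(2d+m)/k}$, where the uniform bound of \cite{Gonon} gives $\Delta$. For linear maps on $\ell_1$, this gain is due to Maurey and Carl \cite{Carl}.

We turn to constraints on the path weights alone. Even one heavy path may have arbitrarily many edges, so a further step is needed to keep the depth out of the bound. For $\eta>0$ put
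\[
s_\eta(w)=\sum_p\min(1,w_p/\eta),\qquad b_\eta(w)=\sum_{p:\,w_p\ge\eta}\log(w_p/\eta).
\]
The first is an effective number of paths. The second pays for the digits of the heavy ones.

\begin{lemma}\label{lmm:cells}
For each $\eta>0$ there are countably many classes $\calF_\nu$, with codelengths $\ell_\nu$ satisfying $\sum_\nu\exp(-\ell_\nu)\le1$, such that every $f_w$ lies in a class with
\[
\ell_\nu\le C\big((1+s_\eta(w))\log(2d)+b_\eta(w)\big),\qquad
\gamma(\calF_\nu)\le C(1+s_\eta(w))\,\eta\sqrt{\log(2d)} .
\]
\end{lemma}

\begin{proof}
A class is specified by a signed tree, a fixed insertion $r\eta x_j$ at each leaf, with $r$ a positive integer, and an integer budget $k_\pi\ge0$ at each internal node. A root standing alone counts as internal. The class consists of the outputs with $g_\pi\in k_\pi\eta\calK$ at the internal nodes. By Corollary \ref{cor:tree}, its complexity is at most $\eta\gamma(\calK)\sum_\pi k_\pi$.

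For a prefix code, spend three bits per node on the shape and signs, and $k_\pi+1$ bits on each budget. Spend at most $\lceil\log_2d\rceil+2\log_2r+1$ bits on each leaf.

Now take a net, and write $s=s_\eta(w)$. Let $k\le s$ be the number of heavy paths, those with $w_p\ge\eta$. The other paths have total weight $(s-k)\eta$. If $k=0$, use the root alone with budget $\lceil s\rceil$. Otherwise keep the subtree spanned by the heavy paths, and regard everything that branches off it as insertions. These satisfy $g_\pi\in t_\pi\calK$ with $\sum_\pi t_\pi=(s-k)\eta$.

The subtree has $k$ leaves, and at most $k$ nodes that are branch points or the root. Its remaining nodes form at most $2k$ chains. At each input $x$, a chain applies to the value $u$ below it a composition $\Psi$ of maps $u\mapsto(\pm u+g_\pi(x))_+$. Let $t$ be the sum of the $t_\pi$ on the chain. We shorten the chain to two nodes.

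Each of the maps is an isometry of the line followed by projection onto an interval. Such maps are closed under composition, if an interval may be a point. Hence
\[
\Psi(u)=\min\{\max(\varsigma u+g,\,h_-),\,h_+\}.
\]
Here $\varsigma u+g$ is the composition with the positive parts omitted, so $g\in t\calK$. The endpoints $h_\pm$ are the limits of $\Psi$ as $\varsigma u\to\pm\infty$.

An infinite value travels up the chain until it first enters a unit with a negative sign, where it becomes zero. That place depends only on the signs, and not on $x$. From there on, the chain computes a member of $t\calK$. Thus $h_-\in t\calK$, and either $h_+\in t\calK$ or $h_+$ is identically infinite. In these two cases, respectively,
\[
\Psi(u)=h_+-\big(h_+-h_--(\varsigma u+g-h_-)_+\big)_+
\quad\text{or}\quad
\Psi(u)=h_-+(\varsigma u+g-h_-)_+ .
\]
Pass the leading term to the insertion at the node above. The chain is thereby replaced by at most two nodes, with insertions of total variation at most $5t$.

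The tree now has at most $5k$ internal nodes. Round each heavy weight down to a multiple of $\eta$, and pass the remainder to the parent's insertion. Then round the variation allowed at each internal node up to a multiple of $\eta$. The budgets sum to at most $5(s-k)+k+5k\le6s$. The two bounds follow from the code above and Lemma \ref{lmm:ball}.
\end{proof}

For $0<q\le1$, let $\calF_{q,R}=\{f_w:\sum_pw_p^q\le R^q\}$, again with no restriction on depth or width.

\begin{theorem}\label{thm:entropy}
For every $P$ and $0<\epsilon\le R$,
\[
\log N(\epsilon,\calF_{q,R})\le\frac Cq\,(R/\epsilon)^{2q/(2-q)}\log(2d).
\]
Suppose that $d\ge2^{12}$, $\epsilon\le R/3$ and $(R/\epsilon)^{2q/(2-q)}\le\sqrt d$, and that the free inputs are independent uniform signs. Then the entropy is at least $(R/\epsilon)^{2q/(2-q)}\log(2d)/C$.
\end{theorem}

\begin{proof}
Put $s=(R/\epsilon)^{2q/(2-q)}\ge1$ and $\eta=\epsilon/\sqrt s$, so that $(R/\eta)^q=s$. The nets in question have $s_\eta\le s$ and $b_\eta\le s/q$. By Lemma \ref{lmm:cells} they lie in at most $\exp(Cs\log(2d)/q)$ classes, each of complexity at most $Cs\eta\sqrt{\log(2d)}$. By \eqref{eq:sudakov}, each class has entropy at most $Cs\log(2d)$. This gives the upper bound.

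For the lower bound we use the usual packing of sparse vectors. Let $1\le k\le\sqrt d$. Form $k$ disjoint blocks of $M=\lfloor(d-1)/k\rfloor\ge\sqrt d/2$ free inputs, and consider
\begin{equation}\label{eq:packing}
f=\theta\sum_{i=1}^k(-1)^i(x_{j_i})_+,\qquad j_i\text{ in block }i .
\end{equation}
At most $2^kM^{k/2}$ index vectors differ from a given one in fewer than $k/2$ places. Greedy selection gives at least $(M/4)^{k/2}\ge d^{k/8}$ vectors that differ pairwise in at least $k/2$ places. Since $(x_j)_+=(1+x_j)/2$ on signs, the selected functions satisfy
\begin{equation}\label{eq:separation}
k\theta^2/4\le\|f-f'\|^2\le k\theta^2/2,\qquad\|f\|^2\le k\theta^2/2 .
\end{equation}
Take $k=\lfloor(R/3\epsilon)^{2q/(2-q)}\rfloor\ge s/18$ and $\theta=Rk^{-1/q}$. The functions then lie in $\calF_{q,R}$ and are at least $3\epsilon/2$ apart.
\end{proof}

\section{Statistical Risk}\label{sec:risk}

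We need a risk bound that charges $1/\sqrt n$ for complexity but only $1/n$ for codelength. Write $[f]$ for $f$ clipped to $[-B,B]$. By Lemma \ref{lmm:contract}, clipping does not increase complexity. Let $\calF_\nu$ be countably many classes of continuous functions bounded by $B$, with $\gamma(\calF_\nu)\le\gamma_\nu$ and $\sum_\nu\exp(-\ell_\nu)\le1$. With $\tau=66$, put
\[
\pen(\nu)=\frac{\tau\gamma_\nu}{\sqrt n}+\frac{\tau^2\ell_\nu}{n}.
\]

To obtain leading constant one we use the $Q$-aggregation criterion; see Lecu\'e and Rigollet \cite{LR}. Let $\rho$ be a finitely supported distribution on pairs $(\nu,f)$ with $f\in\calF_\nu$, and let a bar denote its average. With $L_n(f)=\frac1n\sum_i(Y_i-f(X_i))^2$, put
\[
Q(\rho)=\tfrac12L_n(\bar f)+\tfrac12\overline{L_n(f)}+\overline{\pen}.
\]
Choose $\hat\rho$ with $Q(\hat\rho)\le\inf Q+1/n$, and let $\hat f$ be its mean function. Countable dense subclasses and rational probabilities allow a measurable choice. If the classes consist of clipped nets, then $\hat f$ is itself a net.

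\begin{lemma}\label{lmm:risk}
For every $\nu$ and $g\in\calF_\nu$,
\[
E\|\hat f-f^*\|^2\le\|g-f^*\|^2+\pen(\nu)+2/n .
\]
\end{lemma}

\begin{proof}
Write $h=f-g$. Let $P_n$ denote the sample average, and $P$ the expectation over a new pair $(X,Y)$. The equal mixture of $\hat\rho$ and the point mass at $(\nu,g)$ has criterion value
\[
\tfrac12Q(\hat\rho)+\tfrac12\big(L_n(g)+\pen(\nu)\big)-\tfrac18P_n\bar h^2,
\]
and this is at least $Q(\hat\rho)-1/n$. Also $Q(\rho)=L_n(\bar f)+\frac12P_n(\overline{h^2}-\bar h^2)+\overline{\pen}$, and $\overline{h^2}\ge\bar h^2$. With $D=(Y-\bar f)^2-(Y-g)^2$, it follows that at $\hat\rho$
\[
P_nD+\tfrac14P_n\overline{h^2}+\overline{\pen}\le\pen(\nu)+2/n .
\]
Since $PD=\|\bar f-f^*\|^2-\|g-f^*\|^2$, it suffices to show that $EU\le0$, where
\[
U=\sup_\rho\big\{(P-P_n)T-\tfrac18(P+P_n)\overline{h^2}-\overline{\pen}\big\},\qquad T=D+\tfrac18\overline{h^2}.
\]

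We symmetrize while keeping the negative quadratic term, as in \cite{LRS}. Replace $P$ by the average over an independent sample, which can only increase $EU$. Exchange the two samples according to independent uniform signs $\zeta_i$, and split the supremum between the samples. This gives
\[
nEU\le E\sup_\rho\Big\{2\sum_i\zeta_iT_i-\tfrac14\sum_i\overline{h_i^2}-n\,\overline{\pen}\Big\},
\]
where the subscript $i$ denotes evaluation at the $i$th observation, and
\[
T_i=-2\varepsilon_i\bar h_i+\big((\bar f_i-f^*_i)^2-(g_i-f^*_i)^2\big)+\tfrac18\overline{h_i^2}.
\]

Condition on the inputs, and split the supremum among these three terms, giving each a third of the cost. The first term contributes $4\sigma\sum_i\xi_i\bar h_i$, with standard normal $\xi_i$. The second is $4B$-Lipschitz in $\bar h_i$, so Lemma \ref{lmm:contract} replaces its contribution by $8B\sum_i\zeta_i\bar h_i$. All three expressions are now linear in $\rho$, so point masses suffice. The third is then replaced by $B\sum_i\zeta_ih_i$, since $|h_i|\le2B$.

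Jensen's inequality replaces $\zeta_i$ by $\sqrt{\pi/2}\,\xi_i$. The three coefficients are then at most $11$, and Lemma \ref{lmm:contract} lets us raise them to $11$. Therefore
\begin{equation}\label{eq:offset}
nEU\le\tfrac12E\sup_{\nu',\,f\in\calF_{\nu'}}\Big\{\tau\sum_i\xi_ih_i-\tfrac12\sum_ih_i^2-2n\pen(\nu')\Big\}.
\end{equation}

The inequality of Tsirelson and Vitale \cite{Vitale} states that, for nonempty bounded $A\subset\mathbb R^n$,
\[
E\exp\sup_{a\in A}\big\{\langle\xi,a\rangle-|a|^2/2\big\}\le\exp E\sup_{a\in A}\langle\xi,a\rangle .
\]
For the vectors $a=(h_i/\tau)$ with $f\in\calF_{\nu'}$, the right side is at most $\exp(\sqrt n\gamma_{\nu'}/\tau)$. By Jensen's inequality, the expectation in \eqref{eq:offset} is thus at most
\[
\tau^2\log\sum_{\nu'}\exp\Big(\frac{\sqrt n\gamma_{\nu'}}\tau-\frac{2n\pen(\nu')}{\tau^2}\Big)\le\tau^2\log\sum_{\nu'}\exp(-\ell_{\nu'})\le0 .\qedhere
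\]
\end{proof}

\subsection{Adaptive estimation}

Let $\calW$ be any countable collection of reference nets, chosen before the data are seen, with codelengths satisfying $\sum_{\calW}\exp(-\ell(w^0))\le1$. It might contain an initialization, a net trained on other data, or all the outputs of a compression scheme. Let $m(w^0)$ be the number of edges of $w^0$, and recall that $\lambda=\sqrt{\log(2d)/n}$.

\begin{theorem}\label{thm:oracle}
There is an estimator $\hat f$ such that, for every $P$, every $f^*$ bounded by $B$ and every net $w$, the difference
\[
E\|\hat f-f^*\|^2-\|[f_w]-f^*\|^2
\]
is at most $C$ times each of the following.
\begin{enumerate}
\item[(a)] For any $w^0\in\calW$,
\[
\frac{1+\ell(w^0)}n+V(w,w^0)\sqrt{\frac{\log(2d+m(w^0))}n}.
\]
\item[(b)] The quantity $\lambda^2(1+s_\lambda(w))+b_\lambda(w)/n$.
\item[(c)] For any set $S$ of edges of $w$, with $\Lambda=\log(2dn(1+V(w)))$,
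\[
\frac{(1+|S|)\Lambda}n+\sqrt{\frac\Lambda n}\sum_{p\not\subset S}w_p .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We give three lists of classes and apply Lemma \ref{lmm:risk} to their clipped versions. Merging the lists adds $\log3$ to each codelength.

For (a), take the balls about $w^0$ of radii $j/\sqrt{n\log(2d+m(w^0))}$, for $j\ge1$, with codelengths $\ell(w^0)+j$. By Theorem \ref{thm:local} the penalty is at most $C(j+\ell(w^0))/n$. Use the least $j$ whose ball contains $w$.

For (b), take the classes of Lemma \ref{lmm:cells} with $\eta=\lambda$.

For (c), repeat (a) with the following references. Encode positive integers $m$ and $K$, and then a net given by a list of $m$ edges with weights in $\{0,1/K,2/K,\ldots,K\}$, using only the first $2m$ hidden units. A codelength of $Cm\log(2dmK)$ suffices.

We may assume $|S|\le n$, since the risk is at most $4$. Write $V=V(w)$. Give the edges of hidden units the weights $a_e$, and the edges of the output the weights $Va_e$. By \eqref{eq:markov} the path weights are unchanged, and so is $f_w$. Relabel the hidden units so that those met by $S$ come first. Take $m=|S|+1$ and $K=\lceil n(1+V)\rceil$. Form $w^0$ by deleting the edges outside $S$ and rounding the others down to multiples of $1/K$.

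Every subnetwork below a hidden unit has variation at most $1$, and the stems ending at that unit have total weight at most $V$. So each rounding removes path weight at most $(1+V)/K\le1/n$. Therefore
\[
V(w,w^0)\le\sum_{p\not\subset S}w_p+|S|/n .
\]
Since $\ell(w^0)\le Cm\Lambda$ and $\log(2d+m)\le C\Lambda$, the bound in (a) gives (c).
\end{proof}

Part (b) implies \eqref{eq:intro}. Since $\log(1+u)\le u$, it contains a bound of order $\lambda V(w)+\lambda^2$, which is an adaptive bound of the kind proposed in \cite[Section 5.1]{BK}.

In (c), put $\lambda'=\sqrt{\Lambda/n}$ and keep the edges with flow above $\lambda'$. This gives the bound $\lambda'^2+\sum_e\min(\lambda'F_e,\lambda'^2)$, which can be evaluated by one forward and one backward pass through the net.

Keeping all the edges recovers parameter counting. For example, Schmidt-Hieber \cite{SH} approximates his compositional H\"older classes, with rate $\phi_n$, to squared uniform error $O(\phi_n)$. His nets have depth $O(\log n)$, weights at most $1$, and $O(n\phi_n\log n)$ edges. For these nets $\Lambda=O(\log^2n)$. So our estimator also has risk $O(\phi_n\log^3n)$ on each of those classes, without being told the class.

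\begin{remark}
Theorem \ref{thm:local} also applies to nets produced by any training method. Take a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. With probability at least $1-\delta$, for all $w$ and all $w^0\in\calW$, the expected loss of $f_w$ exceeds its training loss by at most
\[
C\sqrt{\frac{\ell(w^0)+\log(2/\delta)}n}+C\,V(w,w^0)\sqrt{\frac{\log(2d+m(w^0))}n}.
\]
This follows from the standard Rademacher bound \cite{BM} on the balls of radii $j/\sqrt{\log(2d+m(w^0))}$, with failure probabilities $2^{-j}\delta\exp(-\ell(w^0))$. A compression bound thus carries over to the uncompressed net, and the cost of the discarded part decays as $1/\sqrt n$.
\end{remark}

It remains to show that the rates cannot be improved. For a sequence $r_1\ge r_2\ge\cdots\ge0$, let $\calF_r$ be the class of $f_w$ whose $k$th largest path weight is at most $r_k$ for every $k$. Define the minimax risk
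\[
\mathcal R_n(\calF)=\inf_{\hat f}\ \sup_{P}\ \sup_{f^*=[f],\,f\in\calF}E\|\hat f-f^*\|^2 .
\]

\begin{theorem}\label{thm:minimax}
Let $d\ge2^{12}$ and $r_1\le d\lambda$. Suppose that $s=\sum_k\min(1,r_k/\lambda)$ satisfies $1\le s\le\min(\sqrt d,\lambda^{-2})$. Then
\[
\frac{\min(\sigma,B)^2}{C}\sum_k\min(\lambda r_k,\lambda^2)\le\mathcal R_n(\calF_r)\le C\sum_k\min(\lambda r_k,\lambda^2).
\]
Likewise, if $d\ge2^{12}$, $0<q\le1$ and $1\le(R/\lambda)^q\le\min(\sqrt d,\lambda^{-2})$, then
\[
\frac{\min(\sigma,B)^2}{C}\,R^q\Big(\frac{\log(2d)}n\Big)^{1-q/2}\le\mathcal R_n(\calF_{q,R})\le\frac Cq\,R^q\Big(\frac{\log(2d)}n\Big)^{1-q/2}.
\]
The estimator of Theorem \ref{thm:oracle} attains all these upper bounds at once.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:oracle}(b). On $\calF_r$ we have $s_\lambda\le s$ and $b_\lambda\le s\log d$. On $\calF_{q,R}$ we have $s_\lambda\le(R/\lambda)^q$ and $b_\lambda\le(R/\lambda)^q/q$.

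For the first lower bound, put $k=\lceil s/3\rceil\le s$. Collect the numbers $\min(1,r_j/\lambda)$ into successive finite groups, closing a group as soon as its sum reaches $1/2$. Each group has sum below $3/2$, and $s-3(k-1)/2>1/2$, so $k$ groups can be formed. Put $\theta=\lambda\min(\sigma,B)/7\le\lambda/2$. Each term of \eqref{eq:packing} can be split among separate hidden units, with path weights bounded by the $r_j$ of one group. So the $N\ge d^{k/8}$ functions selected there belong to $\calF_r$.

Let the free inputs be independent uniform signs. Each of these functions is affine in the signs, so $Ef^4\le3\|f\|^4$. Also $|f-[f]|\le f^2/(4B)$ and $\sqrt k\,\theta\le B/7$. With \eqref{eq:separation}, this gives
\[
\|f-[f]\|\le\frac{k\theta^2}{4B}\le\frac{\sqrt k\,\theta}8 .
\]
The clipped functions are therefore at least $\sqrt k\,\theta/4$ apart. The Kullback divergence between any two of the resulting data distributions is at most
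\[
\frac{nk\theta^2}{4\sigma^2}\le\frac{k\log d}{98}\le\frac{\log N}{12}.
\]
Moreover $\log2\le\frac23\log N$. By Fano's inequality, every test among them errs with average probability at least $1/4$. Hence the minimax risk is at least $k\theta^2/256$, as required.

Finally, $\calF_{q,R}$ contains $\calF_r$ when $r$ has $\lfloor(R/\lambda)^q\rfloor$ terms equal to $\lambda$ and the rest zero. This gives the second lower bound.
\end{proof}

The lower bounds use one hidden layer, and functions that are affine on the design before clipping. In the range of Theorem \ref{thm:minimax}, therefore, the sizes of the path weights determine the order of the minimax risk, and neither depth nor width adds to it. For small fixed $d$ the upper bounds remain valid, but we do not claim that they are sharp.

\begin{thebibliography}{99}

\bibitem{Arora}
S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang.
Stronger generalization bounds for deep nets via a compression approach.
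In \emph{International Conference on Machine Learning}, 2018.

\bibitem{Barron1994}
A.~R. Barron.
Approximation and estimation bounds for artificial neural networks.
\emph{Machine Learning}, 14:115--133, 1994.

\bibitem{BK}
A.~R. Barron and J.~M. Klusowski.
Complexity, statistical risk, and metric entropy of deep nets using total path variation.
arXiv:1902.00800, 2019.

\bibitem{BFT}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{BM}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{Carl}
B.~Carl.
Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces.
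\emph{Ann. Inst. Fourier}, 35(3):79--118, 1985.

\bibitem{DJ}
D.~L. Donoho and I.~M. Johnstone.
Minimax risk over $\ell_p$-balls for $\ell_q$-error.
\emph{Probab. Theory Related Fields}, 99:277--303, 1994.

\bibitem{Golowich}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
Size-independent sample complexity of neural networks.
In \emph{Conference on Learning Theory}, 2018.

\bibitem{Gonon}
A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval.
A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations.
In \emph{International Conference on Machine Learning}, 2025.

\bibitem{LR}
G.~Lecu\'e and P.~Rigollet.
Optimal learning with $Q$-aggregation.
\emph{Ann. Statist.}, 42:211--224, 2014.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{LeiXie}
Y.~Lei and Y.~Xie.
Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks.
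arXiv:2604.00505, 2026.

\bibitem{LRS}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem{MagenShamir}
R.~Magen and O.~Shamir.
Initialization-dependent sample complexity of linear predictors and neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{MeirZhang}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem{NN}
J.~Nakhleh and R.~D. Nowak.
Deep neural variation spaces: A unifying perspective on depth and complexity.
arXiv:2607.05546, 2026.

\bibitem{Neyshabur}
B.~Neyshabur, R.~Tomioka, and N.~Srebro.
Norm-based capacity control in neural networks.
In \emph{Conference on Learning Theory}, 2015.

\bibitem{OhnKim}
I.~Ohn and Y.~Kim.
Nonconvex sparse regularization for deep neural networks and its optimality.
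\emph{Neural Computation}, 34:476--517, 2022.

\bibitem{RWY}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls.
\emph{IEEE Trans. Inform. Theory}, 57:6976--6994, 2011.

\bibitem{RT}
P.~Rigollet and A.~Tsybakov.
Exponential screening and optimal rates of sparse estimation.
\emph{Ann. Statist.}, 39:731--771, 2011.

\bibitem{SH}
J.~Schmidt-Hieber.
Nonparametric regression using deep neural networks with ReLU activation function.
\emph{Ann. Statist.}, 48:1875--1897, 2020.

\bibitem{Sellke}
M.~Sellke.
On size-independent sample complexity of ReLU networks.
arXiv:2306.01992, 2023.

\bibitem{Suzuki}
T.~Suzuki, H.~Abe, and T.~Nishimura.
Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network.
In \emph{International Conference on Learning Representations}, 2020.

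\bibitem{Vitale}
R.~A. Vitale.
The Wills functional and Gaussian processes.
\emph{Ann. Probab.}, 24:2172--2178, 1996.

\bibitem{WPGY}
Z.~Wang, S.~Paterlini, F.~Gao, and Y.~Yang.
Adaptive minimax regression estimation over sparse $\ell_q$-hulls.
\emph{J. Mach. Learn. Res.}, 15:1675--1711, 2014.

\end{thebibliography}

\end{document}
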